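# Competitive Privacy with Non-Gaussian States: The Price of Limited Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two regional transmission organizations (RTOs) that exchange measurements to estimate their own states also leak those states to each other. For Gaussian states, one round of communication is known to be optimal. We bound how far this extends to arbitrary independent states of finite variance, in a nonsingular linear model with Gaussian noise. Let $\Gamma_m=\frac12\log(1+\rho_m)$, where $\rho_m$ is the signal-to-noise ratio of state $m$ at RTO $m$ divided by that at the other RTO. Suppose that only RTO 2 has a fidelity requirement. In the worst case over state distributions and distortion levels, a limit of one or two rounds of simultaneous messages raises the total leakage by between $\Gamma_1$ and $\Gamma_1+\min\{1,3/\Gamma_1\}$ bits per sample. With three rounds, the increase is at most $[\Gamma_1-\Gamma_2]^+$, plus a term that is logarithmic in $2+\Gamma_1$ and grows doubly logarithmically as the distortion nears its minimum. No fixed number of rounds improves this leading term. If $\Gamma=\Gamma_1-\Gamma_2\ge2$, then for every $K$ there are states and a distortion level for which $K$ rounds must reveal $\Gamma-O(K\log\Gamma)$ bits, while $K+1$ rounds need reveal only $O(K\log\Gamma)$.

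## I. Introduction

Neighboring operators of a power grid observe mixtures of each other's states. An RTO can therefore improve its estimate with its neighbor's measurements, but it learns about the neighbor's state in doing so. Each exchange also takes time, so a designer must decide how many rounds to allow. The answer depends on the state statistics, which faults and switching events can make far from Gaussian.

*Competitive Privacy*: Sankar, Kar, Tandon, and Poor [1] formulated this conflict as a source coding problem. For two RTOs with Gaussian states, they showed that one round of Wyner-Ziv coding [2] attains the whole utility-privacy region. They left non-Gaussian states for future work. Later papers treat larger Gaussian networks [3] and incentives to share data [4].

*Benefits of Interaction*: The closest earlier work is that of Moraffah and Sankar [5]. They studied multi-round mechanisms for discrete sources and gave binary examples, under erasure distortion and log-loss, in which interaction lowers leakage. Interaction can also lower the rate by an unbounded factor, both in function computation [6] and under erasure distortion [7]. Round hierarchies are known in communication complexity [8], cryptography [9], and common randomness generation [10]. These examples choose the joint law of the observations, or the task, freely. In the model of [1], the measurement channel and the task are fixed, and only two scalar distributions can be chosen.

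*Limits of Interaction*: Zamir [11] showed that, under squared error, giving the decoder's side information to the encoder saves at most half a bit of rate. His encoder observes the source that is to be reconstructed. Here neither RTO observes a state, and the state that is estimated differs from the one that is protected.

*Contributions*: We consider independent finite-variance states in any nonsingular two-RTO network with Gaussian noise. When one RTO has a fidelity requirement, we find the worst-case leakage cost of a limit of one or two rounds to within one bit. The uncertainty vanishes as the cost grows. We then give a three-round scheme whose cost is governed by the imbalance $[\Gamma_1-\Gamma_2]^+$, unless the distortion is extremely close to its minimum. Finally, we show that no fixed number of rounds improves this leading term. The lower bounds hold for all block lengths and for randomized encoders.

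Section II sets up the problem, Section III states and proves the bounds, and Section IV discusses what remains open.

## II. Model and Metrics

### A. Model

RTO $m$ observes $n$ i.i.d. samples of $Y_m$, where
$$Y_1=X_1+\alpha X_2+Z_1,\qquad Y_2=\beta X_1+X_2+Z_2. \tag{1}$$
The variables $X_1,X_2,Z_1,Z_2$ are independent, and $Z_m\sim\mathcal N(0,\sigma_m^2)$. Throughout, $\alpha,\beta,\sigma_1,\sigma_2>0$ and $\alpha\beta\ne1$. The states have arbitrary known distributions, with any finite variances. Define
$$\Gamma_1=\frac12\log\Big(1+\frac{\sigma_2^2}{\beta^2\sigma_1^2}\Big),\qquad \Gamma_2=\frac12\log\Big(1+\frac{\sigma_1^2}{\alpha^2\sigma_2^2}\Big). \tag{2}$$
Logarithms are binary. We write $Y=(Y_1,Y_2)$ and $\bar m=3-m$. Constants in $O(\cdot)$ are absolute.

### B. Metrics

Let $J$ denote all the messages exchanged.

*Utility*: RTO $m$ forms $\hat X_m^n=\mathbb E[X_m^n|J,Y_m^n]$ and incurs distortion $D_m=\frac1n\mathbb E\|X_m^n-\hat X_m^n\|^2$. Full disclosure gives RTO 2 the distortion $D_{\min}=\mathbb E[\operatorname{var}(X_2|Y)]$.

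*Privacy*: The leakage of state $m$ is $L_m=\frac1nI(X_m^n;J,Y_{\bar m}^n)$. The part revealed by communication is
$$\ell_m=L_m-I(X_m;Y_{\bar m})=\tfrac1nI(X_m^n;J|Y_{\bar m}^n).$$

### C. Communication Protocol

In round $k=1,\dots,K$, RTO $m$ sends a discrete message $J_{m,k}$ computed from $Y_m^n$, private randomness, and the messages of earlier rounds. A message and a reply to it thus take two rounds. As in the utility-privacy region of [1], rates are unconstrained.

Some of our schemes end with a real-valued message. Quantizing it cannot increase leakage, and by martingale convergence a fine quantizer changes the distortion arbitrarily little.

**Definition 1.** For $D>D_{\min}$, let $\Lambda_K(D)$ be the infimum of $\ell_1+\ell_2$ over all $n$ and all $K$-round protocols with $D_2<D$. Let $\Lambda_\infty=\inf_K\Lambda_K$. The *price of $K$ rounds* in a given network is
$$\mathcal P_K=\sup\,[\Lambda_K(D)-\Lambda_\infty(D)],$$
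where the supremum is over the two state distributions and $D$.

## III. Main Results

### A. Round-Leakage Tradeoff

For Gaussian states, $\Lambda_1=\Lambda_\infty$ by [1]. The following theorems apply to every network of Section II-A.

**Theorem 2.**

(a) For every $\epsilon>0$, there are state distributions and a level $D$ with $\Lambda_2(D)\ge\Lambda_3(D)+\Gamma_1-\epsilon$.

(b) For any state distributions, any protocol achieving $(D_1,D_2,L_1,L_2)$, and any $\epsilon>0$, some one-round protocol has distortions at most $D_m+\epsilon$ and leakages at most $L_m+\Gamma_m+\min\{1,3/\Gamma_m\}$, $m=1,2$.

Moreover,
$$\Gamma_1\le\mathcal P_2\le\mathcal P_1\le\Gamma_1+\min\{1,3/\Gamma_1\}. \tag{3}$$

**Theorem 3.**

(a) Suppose $\Gamma=\Gamma_1-\Gamma_2\ge2$. For every $K\ge1$, there are state distributions and a level $D$ with
$$\Lambda_K(D)\ge\Gamma-O(K\log\Gamma),\qquad \Lambda_{K+1}(D)=O(K\log\Gamma).$$

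(b) For any state distributions and any $D>D_{\min}$,
$$\Lambda_3(D)\le\Lambda_\infty(D)+[\Gamma_1-\Gamma_2]^++O(\log T),$$
where $T=2+\Gamma_1+\log^+\big(\sigma_2^2/(D-D_{\min})\big)$.

**Remark 4.** By (3), a second round improves the worst case by at most one bit. A third round can improve it much more when $\Gamma_2$ is large and $\log T\ll\Gamma_2$. By Theorem 3(a), a price of $\Gamma/2$ requires at least of order $\Gamma/\log\Gamma$ rounds.

We prove the lower bounds first and then give the coding schemes. Dividing $X_m$ and $Y_m$ by $\sigma_m$ preserves the leakages, $\alpha\beta$, $\Gamma_1$, $\Gamma_2$, and $T$. We therefore assume $\sigma_1=\sigma_2=1$ from now on. Auxiliary symbols are local to each proof.

### B. Lower Bounds

Both examples use three devices.

*Offsets*: Fix a real $\kappa$ that is transcendental over $\mathbb Q(\alpha,\beta)$. For a vector $z$ over this field, put $\langle z\rangle=t\sum_jz_j\kappa^j$. This map is linear and injective. The states will depend on a finite random mode $M$. Each state and each measurement will be an offset $\langle z\rangle$ plus a residual that has Gaussian tails and does not depend on $t$. We choose $t$ last and take it large.

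Nearest-offset decoding then fails with probability exponentially small in $t^2$. The schemes in this subsection use finite alphabets that do not depend on $t$, and their errors have $L^4$ norm at most linear in $t$. By the Cauchy-Schwarz and Fano inequalities, these failures have a vanishing effect on distortion and leakage, so we ignore them. Note also that $a-\alpha\beta a'$ determines the bits $a,a'$, since $\alpha\beta\ne1$.

*Common component*: Suppose the conditional densities of a vector given $M$ are all at least $p$ times one probability density. The usual Doeblin coupling gives a bit $E$ with $\Pr(E=1|M)=p$ such that, given $E=1$, the vector has that density and is independent of $M$.

*Reduction to one sample*: We choose a time index uniformly, condition on it throughout, and omit it from the notation. Let $\mu_0=\mathbb E[X_2|M,Y]$ and $D_0=\mathbb E(X_2-\mu_0)^2$. By orthogonality, every protocol satisfies
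$$D_2=D_0+\mathbb E(\mu_0-\hat X_2)^2. \tag{4}$$

**Lemma 5.** Attach variables $(W,\Xi_1,\Xi_2)$ to each sample, i.i.d. over time, so that $(\Xi_1,Y_1)$ and $(\Xi_2,Y_2)$ are independent given $W$. Then
$$I(\Xi_m;J|W^n)\le\ell_m+\lambda_m,\qquad \lambda_m=I(W,\Xi_m;Y_m|X_m,Y_{\bar m}).$$

*Proof:* Given $W^n$, the variables $\Xi_{m,1},\dots,\Xi_{m,n},Y_{\bar m}^n$ are independent. Hence
$$\begin{aligned}nI(\Xi_m;J|W^n)&\le I(\Xi_m^n;J|W^n,Y_{\bar m}^n)\\&\le I(X_m^n,\Xi_m^n,W^n;J|Y_{\bar m}^n)\\&=n\ell_m+I(\Xi_m^n,W^n;J|X_m^n,Y_{\bar m}^n).\end{aligned}$$
The last term is at most $n\lambda_m$ by data processing. ∎

**Proof of Theorem 2(a).** As in [6] and [7], a cheap request will save an expensive answer. We arrange that the request cannot be made before round 2.

*States*: Choose, in this order, $v$ large, $b$ small, $\delta$ small, $k$ large, $u$ small, $\Delta$ small, and $t$ large. We write $o(1)$ for quantities that these choices make arbitrarily small, uniformly in $n$ and the protocol.

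Let $\xi,\xi'\in\{0,1\}^{2^k}$ have Bernoulli$(\delta)$ entries, let $\zeta,P\in\{0,1\}^k$ be uniform, and let $G_1\sim\mathcal N(0,v)$ and $G_2\sim\mathcal N(0,u)$, all independent. Put $M=(\xi,\xi',\zeta,P)$. Reading $P$ as an index, set $\Phi=\xi'_P$ and
$$X_1=\langle-\alpha\xi,\zeta\rangle+G_1,\qquad X_2=\langle\xi',-\beta P\rangle+\Phi G_2.$$
These states are independent, and
$$\begin{aligned}Y_1&=\langle\alpha(\xi'-\xi),\zeta-\alpha\beta P\rangle+y_1,& y_1&=G_1+\alpha\Phi G_2+Z_1,\\ Y_2&=\langle\xi'-\alpha\beta\xi,\beta(\zeta-P)\rangle+y_2,& y_2&=\beta G_1+\Phi G_2+Z_2.\end{aligned}$$
Let $C=(\xi'-\xi,\zeta-P)$. The offset of $Y_1$ is equivalent to $(C,P)$, and that of $Y_2$ to $(C,\xi')$. Given $C$, the variables $P$ and $\xi'$ are independent, and $H(P|C)=k/2$. Gaussian regression gives
$$\mu_0=\langle\xi',-\beta P\rangle+\Phi(l_1y_1+l_2y_2),\qquad l_1=\frac{u\,(\alpha-\beta v(1-\alpha\beta))}{\det\operatorname{cov}(y_1,y_2|\Phi=1)},$$
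for a constant $l_2$. Thus $l_1\ne0$ for large $v$. Set $D=D_0+\Delta$.

*Lower bound for two rounds*: Split $Z_2=Z'+Z''$ into independent Gaussians of variances $1-b$ and $b$, and let $w=y_2-Z''$. Given $M$, the vector $(G_1,y_1,w)$ is centered Gaussian with a nonsingular covariance $\Sigma_\Phi$. Since $\Sigma_1\succeq\Sigma_0$, it has the common component $\mathcal N(0,\Sigma_0)$ with
$$\Pr(E=1)=\sqrt{\frac{\det\Sigma_0}{\det\Sigma_1}}=\Big(1+u\alpha^2+\frac u{1-b}\Big)^{-1/2}.$$
Let $W$ consist of $(C,w,E)$, together with $M$ when $E=0$. Take $\Xi_1=(P,G_1)$ and $\Xi_2=\xi'$. Given $W$ with $E=1$, the variables $P$, $\xi'$, $(G_1,y_1)$, and $Z''$ are independent. Given $W$ with $E=0$, $Y_2$ is a constant plus $Z''$. So Lemma 5 applies, with
$$\lambda_m\le H(M|X_m,Y_{\bar m})+I(w;Y_m|M,X_m,Y_{\bar m})+H(E). \tag{5}$$
The offsets of $X_m$ and $Y_{\bar m}$ determine $M$, so the first term is $o(1)$, as is the last. The middle term is at most $\frac12\log(1+\alpha^2u)$ for $m=1$ and at most $\frac12\log((1+\beta^2v)/b)$ for $m=2$. Thus $\lambda_1=o(1)$, and $\lambda_2$ is bounded independently of $k$.

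Consider a two-round protocol with $D_2<D$. We may assume $\ell_1+\ell_2\le k/2+\Gamma_1$, so $I(\xi';J|W^n)\le k$ for large $k$. Delete $J_{2,2}$, which does not affect $D_2$. Given $(W^n,J)$, the data of the two RTOs remain independent, and the law of $(\xi',Y_2^n)$ depends on $J$ only through $J_{2,1}$.

Let $q_j=\Pr(\xi'_j=1|W^n,J_{2,1})$. Given $W^n$ with $E=1$, the entries of $\xi'$ are independent. Those with $\xi'_j=\xi_j$ are Bernoulli with mean $\delta'=\delta^2/(\delta^2+(1-\delta)^2)$. The divergence between Bernoulli laws of means $\delta'/2$ and $\delta'$ is at least a constant times $\delta'$. Since $\sum_jI(\xi'_j;J_{2,1}|W^n)\le k$, the expected number of these entries with $q_j<\delta'/2$ is $O(k/\delta')$.

Except with probability $e^{-k/8}$, the vector $\zeta-P$ has at least $k/4$ zeros. If also $E=1$, then $P$ is uniform on at least $2^{k/4}$ indices given $(W^n,J_{2,1})$. As $\Pr(\xi'_P\ne\xi_P)\le2\delta$, we obtain
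$$\Pr(E=1,\ q_P<\delta'/2)\le e^{-k/8}+2\delta+O(k2^{-k/4}/\delta')=o(1). \tag{6}$$

Let $\mathcal F=(W^n,J,P)$ and $S=\operatorname{var}(y_1|\mathcal F)$. Given $\mathcal F$ with $E=1$, the variable $y_1$ is independent of $(\xi',Y_2^n)$, which determines $M$, $y_2$, and $\hat X_2$. Hence (4) gives
$$\Delta>l_1^2\,\mathbb E[\mathbf 1_{E=1}\Phi S]=l_1^2\,\mathbb E[\mathbf 1_{E=1}q_PS].$$
By (6) and Markov's inequality, $p=\Pr(S>\sqrt\Delta)=o(1)$. Since $\mathbb ES\le v+2$, Jensen's inequality gives
$$\mathbb E\log(1+S)\le\log(1+\sqrt\Delta)+p\log\big(1+(v+2)/p\big)=o(1).$$

Put $a=1/v+\beta^2/(1-b)$. Given $(W^n,P)$ with $E=1$, the variable $G_1$ is Gaussian with variance $1/a$, and $y_1$ observes it in unit Gaussian noise. Therefore
$$\operatorname{var}(G_1|\mathcal F)=\frac1{a+1}+\frac S{(a+1)^2}\le\frac{1+S}{a+1}.$$
The Gaussian maximum entropy bound yields
$$I(G_1;J|W^n,P)\ge\tfrac12\Pr(E=1)\log(1+1/a)-o(1)=\Gamma_1-o(1).$$

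The mean square distance from $\hat X_2$ to the offset of $X_2$ is bounded independently of $t$. By the Chebyshev and Fano inequalities, $H(P|J,W^n)=H(P|J,W^n,Y_2^n)=o(1)$. Also $H(P|W^n)=\Pr(E=1)k/2=k/2-o(1)$. Lemma 5 now gives
$$\ell_1\ge I(P;J|W^n)+I(G_1;J|W^n,P)-\lambda_1\ge k/2+\Gamma_1-o(1).$$

*Upper bound for three rounds*: RTO 1 sends $P$, and RTO 2 returns $\Phi$. If $\Phi=1$, RTO 1 sends a fine finite quantization of $y_1$. This gives $D_2<D_0+\Delta/2$ and $\ell_2\le H(\Phi)+o(1)=o(1)$. Finally,
$$\ell_1\le H(M|Y_2)+\tfrac\delta2\log(v+2)+o(1)=k/2+o(1).\qquad∎$$

The next lemma adapts the alternating extraction of Dziembowski and Pietrzak [9] from bounded communication to bounded mutual information. Write $[N]=\{0,\dots,N-1\}$.

**Lemma 6.** For all large $B$ and all $K\ge1$, there is a function $F:[2^B]^2\to\{0,1\}$ with the following properties. Let two parties hold independent uniform inputs $A_1,A_2$. Party 2 can learn $F=F(A_1,A_2)$ in $K+1$ rounds using $O(K\log B)$ bits. If party 2 forms a real estimate $\hat F$ after a $K$-round private-coin protocol with transcript $J$, then
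$$I(A_1;J)+I(A_2;J)\ge B\big(1-4\,\mathbb E(F-\hat F)^2\big)-O(K\log B).$$

*Proof:* Let $N$ be the power of two in $[B^3,2B^3)$. Consider a map $\psi:[2^B]\times[N]\to[N]$ and a function $g\ge0$ on $[2^B]$ of total mass $|g|$. Let $d(g,s)$ be $|g|$ times the total variation distance from uniform of $\psi(A,s)$, where $A\sim g/|g|$. A standard argument gives a map $\psi$ such that, for all $g$,
$$\frac1N\sum_sd(g,s)\le\frac{|g|}B+N^2\max g. \tag{7}$$

To see this, choose $\psi$ at random. Fix a set of $N^2$ inputs and a subset of $[N]^2$. By Hoeffding's inequality, the fraction of pairs $(s,\psi(a,s))$ in the subset exceeds its mean by $1/B$ with probability at most $e^{-2BN^2}$. There are at most $2^{(B+1)N^2}$ choices of the two sets, so some $\psi$ works for all of them. If $|g|\ge N^2\max g$, then $g/|g|$ is a mixture of uniform laws on $N^2$ inputs, and convexity gives (7). Otherwise (7) is trivial.

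Define pointers $p_1,\dots,p_{K+1}$, owned alternately by the two parties, with $p_{K+1}$ owned by party 1. Let $p_1$ be its owner's input modulo $N$. Let $p_{j+1}=\psi(A_m,p_j)$, where $m$ owns $p_{j+1}$. Put $F=p_{K+1}\bmod2$. Sending $p_j$ in round $j$ proves the first claim.

Given a $K$-round protocol, let the owner of $p_j$ append it to its message in round $j$. This adds $O(K\log B)$ bits of information. Let $\Pi_j$ be the new transcript through round $j$. Call a party *exposed* in round $j$ if its true input has posterior probability above $1/(BN^2)$, given $\Pi_{j-1}$ and its own message in round $j$. The input of a party that is ever exposed lies in a list of size $KBN^2$ determined by $\Pi_K$. Fano's inequality gives
$$B\Pr(m\text{ is ever exposed})\le I(A_m;\Pi_K)+1+\log(KBN^2). \tag{8}$$

Let $\mathcal E_j$ be the event that nobody is exposed through round $j$. Given $\Pi_j$, this event restricts the two inputs separately, so they are independent given $(\Pi_j,\mathcal E_j)$. Define
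$$\delta_j=\sum_\pi\Pr(\Pi_j=\pi,\mathcal E_j)\,\mathrm{TV}\big(\mathrm{law}(p_{j+1}|\Pi_j=\pi,\mathcal E_j),\text{ uniform}\big).$$
Then $\delta_0=0$. For $j\ge1$, let $g_{\pi,x}(a)$ be the probability that $\Pi_{j-1}=\pi$, that $\mathcal E_{j-1}$ holds, and that the owner of $p_{j+1}$ has input $a$ and sends $x$ in round $j$ without being exposed. By the definition of exposure, $\sum_{\pi,x}\max g_{\pi,x}\le1/(BN^2)$.

Given $(\Pi_{j-1},\mathcal E_{j-1})$, this input and message are independent of those of the other party, whose message contains $p_j$. Dropping the requirement that the other party remain unexposed gives
$$\begin{aligned}\delta_j&\le\sum_{\pi,s}\Pr(p_j=s|\Pi_{j-1}=\pi,\mathcal E_{j-1})\sum_xd(g_{\pi,x},s)\\&\le\delta_{j-1}+\frac1N\sum_{\pi,x,s}d(g_{\pi,x},s)\le\delta_{j-1}+\frac2B.\end{aligned}$$
The second step uses $0\le\sum_xd(g_{\pi,x},s)\le\Pr(\Pi_{j-1}=\pi,\mathcal E_{j-1})$, and the third uses (7).

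The bit $F$ is a function of $(A_1,\Pi_K)$. Given $\Pi_K$, it is therefore independent of party 2's input and coins. Hence
$$1-4\,\mathbb E(F-\hat F)^2\le\mathbb E\big|\mathbb E[(-1)^F|\Pi_K]\big|\le\Pr(\mathcal E_K^c)+2\delta_K.$$
Combining this with (8) and $\delta_K\le2K/B$ completes the proof. ∎

**Proof of Theorem 3(a).**

*States*: The claim is trivial for bounded $\Gamma$, so let $\Gamma$ be large and put $B=\lfloor\Gamma-5\log\Gamma\rfloor$. Then $\beta<1$ and $2^\Gamma\le\sqrt2\min\{1,\alpha\}/\beta$.

Let $A_1\in[2^B]$ and the $B\times B$ binary arrays $\xi,\xi'$ be uniform, and let $G\sim\mathcal N(0,1/(1+\alpha^2))$, all independent. Let $A_2$ be the vector of row parities of $\xi$, and let $F=F(A_1,A_2)$ be as in Lemma 6. Put $M=(A_1,\xi,\xi')$ and $x=BA_1+F/B$. The choice of $B$ ensures
$$0\le\beta x\le\min\{1,\alpha\}B^{-3}. \tag{9}$$
Define the independent states $X_1=\langle-\alpha\xi\rangle+x$ and $X_2=\langle\xi'\rangle+G$. With $C=\xi'-\xi$,
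$$\begin{aligned}Y_1&=\langle\alpha C\rangle+BA_1+r,& r&=F/B+\alpha G+Z_1,\\ Y_2&=\langle\xi'-\alpha\beta\xi\rangle+y_2,& y_2&=\beta x+G+Z_2.\end{aligned}$$
Here $D_0=1/(2+2\alpha^2)$ and $\mu_0=\langle\xi'\rangle+D_0(y_2-\beta x+\alpha r-\alpha F/B)$. Let $\bar r$ be $r$ rounded down to a multiple of $B^{-2}$, and let $\eta=\alpha D_0/B$. By (9),
$$\big|\mu_0-\langle\xi'\rangle-D_0(y_2+\alpha\bar r)+\eta F\big|\le2\eta/B. \tag{10}$$
Set $D=D_0+\eta^2/B$.

*Lower bound for $K$ rounds*: Split $Z_2=Z'+Z''$ into independent Gaussians of variance $1/2$, and let $w=y_2-Z''$. Given $M$, the pair $(r,w)$ is Gaussian with a fixed covariance that is at least $I/2$. Its mean has norm at most $2/B$. After whitening, all these densities are at least $(2\pi)^{-1}e^{-(\|z\|+3/B)^2/2}$, so they have a common component of weight $1-O(1/B)$. Let $E=1$ if this component is selected and every row of $C$ contains a zero. Then $\Pr(E=0)=O(1/B)$.

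Let $W$ consist of $(C,w,\bar r,E)$, together with $M$ when $E=0$. Given $W$ with $E=1$, the variables $A_1,\xi,r,Z''$ are independent, and $A_1,A_2$ are uniform. Given $W$ with $E=0$, $Y_2$ is a constant plus $Z''$. Thus Lemma 5 applies with $\Xi_m=A_m$, and (5) holds with the extra term $H(\bar r)=O(\log B)$.

The middle term of (5) is at most $1/2$ for each $m$. The first term is $O(1)$ by Fano's inequality. Indeed, $M$ has $2^{O(B^2)}$ values, the offsets of $X_m$ and $Y_{\bar m}$ determine $(\xi,\xi')$, and either of $X_1,Y_1$ determines $A_1$ when $|r|<B/2$. This last condition fails with probability exponentially small in $B^2$. Hence $\lambda_1+\lambda_2=O(\log B)$.

Given a $K$-round protocol with $D_2<D$, define
$$\hat F=\big(\langle\xi'\rangle+D_0(y_2+\alpha\bar r)-\hat X_2\big)/\eta.$$
By (4) and (10), $\mathbb E(F-\hat F)^2=O(1/B)$. Fix the time index and a value of $W^n$ with $E=1$. Party $m$ can generate $Y_m^n$ from $A_m$ and private coins, with party 2 also generating $\xi'$. The protocol then becomes a $K$-round protocol on $(A_1,A_2)$ in which party 2 computes $\hat F$. Applying Lemma 6 and averaging gives
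$$\ell_1+\ell_2+\lambda_1+\lambda_2\ge B\Pr(E=1)-4B\,\mathbb E(F-\hat F)^2-O(K\log B).$$
Thus $\Lambda_K(D)\ge B-O(K\log B)=\Gamma-O(K\log\Gamma)$.

*Upper bound for $K+1$ rounds*: RTO 1 decodes $(C,A_1)$, and RTO 2 decodes $(\xi,\xi')$. They compute $F$ by Lemma 6. RTO 1 also sends its decoded value of $\bar r$, clipped to $[-B,B]$. RTO 2 then estimates $\mu_0$ using (10).

The event $|r|\ge B/2$ has probability exponentially small in $B^2$, and the error on it is $O(\eta B(B+|r|))$. Hence $D_2\le D_0+O(\eta^2/B^2)<D_0+\eta^2/(2B)$. The transcript has $O(K\log B)$ bits, which bounds both $\ell_1$ and $\ell_2$. ∎

### C. Upper Bounds via Achievable Schemes

Both proofs run a new scheme alongside a given protocol and bound the extra information it reveals. This comparison follows Zamir [11].

**Proof of Theorem 2(b).** We construct the message of RTO 1. That of RTO 2 is symmetric and affects neither $D_2$ nor $L_1$.

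Put $\tau=1/\beta$, $\nu=1+\tau^2=4^{\Gamma_1}$, $\gamma=\alpha-\tau\ne0$, and
$$S=X_1+\alpha X_2=\tau Y_2+\gamma X_2-\tau Z_2. \tag{11}$$
RTO 1 sends $U=Y_1+Q$, where $Q\sim\mathcal N(0,s^2-1)$ is private noise and $s\ge1$. The estimate $(U-\tau Y_2)/\gamma$ shows that the distortion is at most $(s^2+\tau^2)/\gamma^2$. For $s=1$, the distortion is $D_{\min}$.

Let $\chi$ be the minimum per-sample mean square error in estimating $S^n$ from $(J,Y_2^n)$ under the given protocol. The law of $(X_1,Y_2,U)$ is unchanged if $U$ is generated as $S$ plus fresh $\mathcal N(0,s^2)$ noise. With this coupling,
$$I(X_1;U|Y_2)\le\ell_1+\tfrac1nI(X_1^n,X_2^n;U^n|J,Y_2^n)\le\ell_1+g(s),$$
where $g(s)=\frac12\log(1+\chi/s^2)$.

Let $d_0=\gamma^2D_{\min}$, and take any $d\ge\gamma^2D_2$. The estimate $\hat S=\tau Y_2+\gamma\hat X_2$ gives
$$\chi\le(\sqrt d+\tau)^2,\qquad \chi\le1+(\sqrt{d-d_0}+\tau)^2. \tag{12}$$
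The first bound follows from (11). For the second, $S-\hat S$ is the orthogonal sum of $S-\mathbb E[S|Y]$, whose second moment is at most one, and $\gamma(\mathbb E[X_2|Y]-\hat X_2)-\tau\mathbb E[Z_2|Y]$.

Choose $s^2=\max\{1,d-\tau^2\}$. The distortion is at most $d/\gamma^2$, and $\chi\le2s^2+4\tau^2$. Thus
$$g(s)\le\tfrac12\log(3+4\tau^2/s^2)\le\Gamma_1+1,\qquad\text{and } g(s)<\tfrac32\text{ if }d\ge2\nu. \tag{13}$$

It remains to treat $\Gamma_1\ge3$ and $d<2\nu$. Put $p=(d-d_0)/(2\nu)$. RTO 1 uses $s^2=\nu$ with probability $p$ and $s=1$ otherwise, and announces its choice. The distortion is at most $(d_0+2\nu p)/\gamma^2=d/\gamma^2$. With $\Gamma'=\frac12\log(1+\nu)$, (12) gives
$$g(\sqrt\nu)<\tfrac32,\qquad g(1)\le\Gamma'+\log(1+\sqrt{2p})\le\Gamma'+2.05\sqrt p.$$
The extra leakage is therefore at most
$$\Gamma'+2.05\sqrt p-(\Gamma'-\tfrac32)p\le\Gamma'+\frac{2.05^2}{4(\Gamma'-3/2)}\le\Gamma_1+\frac3{\Gamma_1}.$$
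Here we used $\Gamma'-3/2\ge\Gamma_1/2$ and $\Gamma'-\Gamma_1\le4^{-\Gamma_1}$.

Taking $d=\gamma^2D_2$ proves (b). If RTO 2 stays silent, then $\ell_2=0$, which with (a) proves (3). ∎

The three-round scheme relies on the fact that a Gaussian posterior mean usually has a nearly constant slope over short intervals, whatever the prior.

**Lemma 7.** Let $R=X+Z$, where $Z\sim\mathcal N(0,\sigma^2)$ is independent of $X$ and $\frac12\le\sigma^2\le1$. Let $f(r)=\mathbb E[X|R=r]$ and $\omega=2^{-T}$. Call $v$ *regular* if, for all $x,x'$ within $1/T$ of $v$,
$$|f(x)-x|\le cT,\qquad f'(x)+\omega\le c\,(f'(x')+\omega).$$
There is an absolute constant $c$ such that, for $T$ above an absolute constant, every point within $1/T$ of $R$ is regular with probability at least $1-2e^{-T^2/8}$.

*Proof:* Let $P_r$ be the law of $X-r$ given $R=r$. Since $\mathbb Ee^{Z^2/4}\le\sqrt2$, with the stated probability $r=R$ satisfies $\int e^{z^2/4}dP_r\le e^{T^2/8}$. For such $r$ and large $T$,
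$$\int_{|z|>T}(1+z^2)e^{4|z|/T}dP_r\le e^{-T^2/9}.$$
Let $|x-r|\le2/T$. The law of $X-r$ given $R=x$ is $P_r$ tilted by $e^{hz}$, with $|h|\le4/T$. On $[-T,T]$ this factor lies in $[e^{-4},e^4]$. The normalizing constant is therefore between two positive absolute constants, and $|f(x)-x|=O(T)$.

The variance of the tilted law is $\sigma^2f'(x)$. Write it as half the mean squared difference of two independent copies. It follows that $f'(x)+\omega$ is within absolute constant factors of
$$\omega+\iint_{[-T,T]^2}(z-z')^2\,dP_r(z)\,dP_r(z'),$$
which does not depend on $x$. ∎

**Proof of Theorem 3(b).**

*Reductions*: We may increase $T$ so that it exceeds any given absolute constant. Put $\theta=\alpha+\beta$. If $\theta>T^{-3}$, then $\min\{\Gamma_1,\Gamma_2\}=O(\log T)$, and (3) suffices. So assume $\theta\le T^{-3}$, and note that $\beta\ge2^{-T}$.

Fix a protocol with $D_2<D$, transcript $J$, and leakage $\ell_1$. We have $2\nu/\gamma^2=2(1+\beta^2)/(1-\alpha\beta)^2<3$. If $D\ge3$, then (13) with $d=\max\{\gamma^2D_2,2\nu\}$ suffices. We may thus assume $D<3$. Put $\Delta=D-D_{\min}\ge2^{-T}$ and $\delta=\sqrt\Delta/T^2$.

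Define
$$V=\frac{Y_2-\beta Y_1}{1-\alpha\beta}=X_2+\frac{Z_2-\beta Z_1}{1-\alpha\beta},\qquad R=X_2+\frac{Z_2+\alpha Z_1}{1+\alpha^2}.$$
The difference $V-R$ is centered Gaussian with standard deviation $\theta/((1-\alpha\beta)\sqrt{1+\alpha^2})\le2\theta$.

Let $f(r)=\mathbb E[X_2|R=r]$. Given $X_1$, the variable $R$ is a sufficient statistic for $X_2$. Since the states are independent, $\mathbb E[X_2|X_1,Y]=f(R)$. Hence
$$\mu:=\mathbb E[X_2|Y]=\mathbb E[f(R)|Y]. \tag{14}$$

*Coding scheme*: To describe $V$ at resolution $\rho$, RTO 1 sends $\lfloor\beta Y_1/((1-\alpha\beta)\rho)\rfloor$. Together with $Y_2$, this confines $V$ to an interval of length $\rho$.

In round 1, RTO 1 describes $V$ at resolution $1/(2T)$. Let $\tilde V$ be the midpoint of the interval, and put $s=f'(\tilde V)+\omega$, with $\omega$ as in Lemma 7. In round 2, RTO 2 makes one of the following requests, which RTO 1 answers in round 3.

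1. If $\tilde V$ is regular and $\delta/s\ge1/T$, it requests nothing.
2. If $\tilde V$ is regular and $\theta\le\delta/s<1/T$, it requests $V$ at the power-of-two resolution in $(\delta/(2s),\delta/s]$.
3. Otherwise, it requests $Y_1$.

There are $O(T)$ possible requests, so the scheme reveals $O(\log T)$ bits about $X_2$.

*Distortion*: If $\tilde V$ is regular, then $s/c-\omega\le f'\le cs$ within $1/T$ of $\tilde V$, and $f'\ge0$ everywhere. This neighborhood contains $V$, and it contains $R$ when $|R-V|\le T\theta$. For regular $\tilde V$, (14) therefore gives
$$|\mu-f(V)|\le csT\theta+\varepsilon,\qquad \varepsilon=\mathbb E\big[|f(R)-f(V)|\mathbf 1_{|R-V|>T\theta}\,\big|\,Y\big]. \tag{15}$$
Set $\varepsilon=0$ when $\tilde V$ is irregular. In the regular case, $|f(R)-f(V)|\le|f(R)-R|+|R-V|+cT$, and the right side has $L^4$ norm $O(T)$. Since $\Pr(|R-V|>T\theta)\le2e^{-T^2/8}$, we get $\|\varepsilon\|_2\le\omega$.

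In cases 1 and 2, RTO 2 knows a point $\hat V$ of the first interval with $|\hat V-V|\le\delta/s$. Also $s\theta\le\delta$, so $|\mu-f(\hat V)|\le c(T+1)\delta+\varepsilon$. In case 3, RTO 2 knows $\mu$. The distortion is thus at most
$$D_{\min}+(c(T+1)\delta+\omega)^2<D.$$

*Leakage of $X_1$*: Let $Q$ be our transcript, with $Y_1$ replaced by $\lfloor Y_1\rfloor$ in case 3. Let $Q'$ consist of the first message and $\lfloor Y_1\rfloor$. The replacement lowers the leakage by at most
$$I(X_1,X_2;Y_1|Q',Y_2)\le H(Q'|X_1,X_2)-h(Z_1)=O(1).$$
This holds because $h(Y_1|Q',Y_2)\le0$, both quantizers have step at least one in $Y_1$, and $Y_1$ has unit variance given the states.

Now run our scheme on every sample alongside the given protocol. At a uniformly random time index,
$$I(X_1;Q|Y_2)\le\ell_1+\tfrac1nH(Q^n|J,Y_2^n)\le\ell_1+H(Q|\hat X_2,Y_2). \tag{16}$$

Since $D<3$, we have $\mathbb E(V-\hat X_2)^2=O(1)$. The first message therefore differs from an integer determined by $(\hat X_2,Y_2)$ by an integer of second moment $O(T^2)$. Its conditional entropy is $O(\log T)$. The first message and $Y_2$ determine the request, and they leave at most $2^{O(T)}$ possible answers.

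Let $\mathcal G$ be the event that $\tilde V$ is regular, $|\mu-\hat X_2|\le T\sqrt\Delta$, and $\varepsilon\le\sqrt\Delta$. We have $\mathbb E(\mu-\hat X_2)^2<\Delta$ and $\mathbb E\varepsilon^2\le2^{-T}\Delta$. Lemma 7, the tail bound on $R-V$, and Markov's inequality give $\Pr(\mathcal G^c)=O(T^{-2})$. On $\mathcal G$, (15) gives
$$|f(V)-\hat X_2|\le(T+1)\sqrt\Delta+csT\theta.$$

If $\mathcal G$ holds and an answer is requested, then $s>T\delta\ge2c\omega$. Hence $f'\ge s/(2c)$ on the first interval. It follows that $V$ lies in an interval of length $O(T^3\delta/s+T\theta)$ determined by $\hat X_2$, $Y_2$, and the first message. This leaves $O(T^3)$ answers in case 2 and $O(T^3\theta/\beta)$ answers in case 3. Therefore
$$H(Q|\hat X_2,Y_2)\le\log(\theta/\beta)+O(\log T)+\Pr(\mathcal G^c)\,O(T).$$
Finally, $\log(\theta/\beta)\le[\Gamma_1-\Gamma_2]^++2$, because $\alpha,\beta\le1$. Substituting in (16) and taking the infimum over the given protocol completes the proof. ∎

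**Remark 8.** The lower bounds also hold at distortions where Theorem 3(b) is effective. For $\alpha\le1$, the example of Theorem 3(a) has $D-D_{\min}\ge\eta^2/(2B)$ and $\alpha>\beta$, so $T=O(\Gamma_1)$. For $\alpha>1$, we have $\Gamma_2<1/2$, and (3) already matches that example.

For Theorem 2(a) with $\alpha\le1/2$ and small $\beta$, take
$$v=4/\beta^2,\quad b=1/2,\quad \delta=u=\beta,\quad k=\lceil20\Gamma_1\rceil,\quad \Delta=\beta^{14}.$$
Then $|l_1|$ and $\delta'$ are at least constant multiples of $\beta^2$. Both $\Pr(E=0)$ and the bound in (6) are $O(\beta)$, and hence so is $p$. Every error term in the leakage bounds becomes $O(1)$. Thus $\Lambda_2(D)-\Lambda_3(D)\ge\Gamma_1-O(1)$ with $T=O(\Gamma_1)$. Taking $\alpha=\beta\to0$ shows that Theorem 3(b) fails for two rounds.

### D. Illustration

The numerical example of [1] has $\alpha=1$, $\beta=8$, $\sigma_1^2=0.05$, and $\sigma_2^2=1$, so $\Gamma_1<0.2$ and $\Gamma_2<0.04$. For all independent finite-variance states, one round comes within $1.2$ bits of any protocol in $L_1$ and within $1.04$ bits in $L_2$.

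Weak coupling behaves differently. Let $\sigma_1=\sigma_2=1$ and $\alpha=\beta=2^{-j}$, with $j$ large. The price of one or two rounds is $j+O(1/j)$ bits. Three rounds lose only $O(\log j)$ bits whenever $D-D_{\min}\ge2^{-j^2}$. If instead $\alpha=1/2$ and $\beta=2^{-j}$, then $\mathcal P_K=(1+o(1))j$ for every fixed $K$.

## IV. Concluding Remarks

The one-round optimality theorem of [1] extends to independent finite-variance states up to an additive leakage term, which (3) determines to within one bit in every nonsingular network. With three or any larger fixed number of rounds, the worst-case loss is governed by the imbalance $[\Gamma_1-\Gamma_2]^+$, as long as $\log T$ is of lower order. Our examples use widely separated mixture components. They mark the limits of distribution-free guarantees and are not offered as models of a real grid.

We do not know whether the dependence on $D-D_{\min}$ in Theorem 3(b) can be removed. For $K\ge3$ and large $\Gamma_2$, the unrestricted price $\mathcal P_K$ therefore remains undetermined. The exact value of $\mathcal P_1$ for bounded $\Gamma_1$ is also open.
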